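# Robust change point tests in growing dimension and with large bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cusum tests based on bounded transformations are studentized by a kernel estimator of the long run covariance matrix. Their null distribution is known if the dimension $s$ is fixed and this estimator is consistent. Both restrictions are removed here for rapidly mixing time series of length $T$. The test statistic has asymptotically the same distribution as under Gaussian white noise whenever $s\le T^{1/2-\epsilon}$. For the Bartlett kernel this holds for every bandwidth $b_T$ between $T^\epsilon\sqrt s$ and $T$, so the dimension may be far larger than the effective sample size $T/b_T$. The exponent $1/2$ cannot be improved.

## 1 Introduction

Robust change point tests have been built from signs (Page, 1955), M-residuals (Hušková and Marušiaková, 2012) and U-quantiles (Vogel and Wendler, 2017). Dürre and Fried (2019) treat location, scale and dependence by one construction. Let $X_1,\dots,X_T$ be a $p$-dimensional time series, $\hat\mu,\hat\sigma$ marginal location and scale estimators, and $\Psi:\mathbb R^p\to\mathbb R^s$ a bounded function. Put
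$$Y_{t,T}=\Psi\big(\operatorname{diag}(\hat\sigma)^{-1}(X_t-\hat\mu)\big),\qquad S_j=\sum_{t\le j}(Y_{t,T}-\bar Y_T).$$
With a kernel $k$ and a bandwidth $b_T$, the test statistic $M_T$ is defined by
$$\hat U=\frac1T\sum_{t,u=1}^Tk\Big(\frac{t-u}{b_T}\Big)(Y_{t,T}-\bar Y_T)(Y_{u,T}-\bar Y_T)^\top,$$
$$W_T^2(x)=\frac1TS_{\lfloor Tx\rfloor}^\top\hat U^{-1}S_{\lfloor Tx\rfloor},\qquad M_T=\sup_{0\le x\le1}W_T^2(x).$$
Theorem 1 of Dürre and Fried (2019) states that under stationarity $W_T^2$ converges to a sum of $s$ independent squared Brownian bridges. The dimension is fixed there, and $b_T=o(T^{1-\epsilon})$ makes $\hat U$ consistent.

In applications $s$ is easily large. A covariance test for ten series already has $s=55$, whereas $\hat U$ rests on roughly $T/b_T$ independent blocks. If these numbers are comparable, $\hat U$ cannot be treated as known. The classical limit may then be far off. For the Bartlett kernel with $b_T=T$ one has $M_T\ge s/2$ for all data, see (17), while the classical critical values are close to $s/4$ for large $s$.

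Denote by $W_T^{*2}$ and $M_T^*$ the statistics obtained when the $Y_{t,T}$ are replaced by independent $N(0,I_s)$ vectors, with the same kernel and bandwidth. We prove that
$$\sup_\lambda|P(M_T\le\lambda)-P(M_T^*\le\lambda)|\to0\tag{1}$$
for $1\le s\le T^{1/2-\epsilon}$. For kernels of Bartlett type, $sb_T/T$ may tend to zero, to a constant or to infinity. We also show that (1) fails for $s=\lfloor T^\gamma\rfloor$ with any $\gamma\in(1/2,1)$, even for independent observations.

Two lines of earlier work are closest.

The first lets the dimension grow. Aue et al. (2009) take the limit in $s$ after the limit in $T$, and Jirak (2012) lets both grow together. Gupta and Seo (2023) study break tests with a growing number of restrictions and require the covariance estimation error to be $o(s^{-1/2})$ in operator norm. For a kernel estimator with error of order $\sqrt{sb_T/T}$, this would mean $s^2b_T=o(T)$. Other high-dimensional tests avoid the inverse (Jirak, 2015; Wang et al., 2026) or add a ridge (Li and Xu, 2026). Deitmar (2024) describes the spectrum of smoothed periodograms when they are inconsistent.

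The second line is fixed-$b$ theory and self-normalization (Kiefer and Vogelsang, 2002, 2005; Shao and Zhang, 2010). The idea of calibrating by white noise with the same bandwidth comes from there, but the dimension is fixed. To our knowledge, no null approximation was available in which the dimension grows and the inverted kernel estimator is inconsistent.

Section 2 states the assumptions and results, Section 3 treats specific transformations, and Section 4 summarizes. Proofs are given in the appendix.

## 2 Theoretical results

The process, the dimensions and $\Psi$ may depend on $T$. We fix $\epsilon\in(0,1/2)$. A family of random variables is called *moderate* if, for every fixed $m$, its $L^m$ norms are uniformly at most $T^{o(1)}$.

**Assumption 1.** For each $T$ the series $(X_t)_{t\in\mathbb Z}$ is stationary. Its coefficients of absolute regularity satisfy $\sum_{h\ge T^\delta}\beta_T(h)^{1/2}=O(T^{-m})$ for all $\delta,m>0$.

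**Remark 1.** This holds if $\beta_T(h)\le T^Ce^{-ch}$, so the coefficients may grow polynomially with the dimension.

Let $Y_t$ be defined like $Y_{t,T}$ with deterministic values $\mu,\sigma$. Put $U=\sum_{h\in\mathbb Z}\operatorname{Cov}(Y_0,Y_h)$ and $Z_t=U^{-1/2}(Y_t-\mathbb EY_t)$.

**Assumption 2.** We have $\|U^{-1}\|\le T^{o(1)}$, and the variables $v^\top Z_0$, $|v|=1$, are moderate.

**Remark 2.** For a fixed process and a fixed bounded $\Psi$ this just says $\det U>0$. We need neither moments of $X_t$ nor a representation of $Y_t$ by independent coordinates.

**Assumption 3.** For $i\le s$ and $t\le T$,
$$Y_{t,T}^{(i)}-Y_t^{(i)}=\sum_l\hat\theta_{il}\,\varphi_{il}(X_t)+E_t^{(i)}.$$
The number of terms is polynomial in $T$, the functions $\varphi_{il}$ are deterministic, the $\varphi_{il}(X_0)$ are moderate, and
$$\max_i\sum_l|\hat\theta_{il}|=o_P(T^{-1/2+\epsilon/2}),\qquad\sum_{t\le T}|E_t|^2=o_P(T^{-\epsilon/2}).$$

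**Remark 3.** This is a first order expansion in $\hat\mu$ and $\hat\sigma$. It is verified in Section 3.

**Assumption 4.** The kernel is even, integrable and absolutely continuous, with $k(0)=1$. Its derivative is integrable and of bounded variation. Moreover
$$1\le s\le T^{1/2-\epsilon},\qquad T^\epsilon\sqrt s\le b_T\le T,$$
and one of the following holds:

a) $k$ is positive definite and $1-k(x)\ge c|x|$ near $0$ for some $c>0$;

b) $sb_T\le T^{1-\epsilon}$.

**Remark 4.** Case a) is our main concern. It contains the Bartlett kernel and $e^{-|x|}$. Case b) is proved along the way and admits the flat-top kernel.

**Theorem 1.** *Under Assumptions 1–4, $\hat U$ is positive definite with probability tending to one, and (1) holds. Furthermore, let $\omega_T>0$ satisfy $\log\omega_T=o(\log T)$. Then*
$$P\big(W_T^2(x)\le\lambda(x)\text{ for all }x\big)-P\big(W_T^{*2}(x)\le\lambda(x)\text{ for all }x\big)\to0\tag{2}$$
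*uniformly over all functions $\lambda:[0,1]\to[\omega_T\max(1,sb_T/T),\infty]$.*

For fixed $s$ and $b_T=o(T)$, the process $W_T^{*2}$ converges to the sum of squared bridges. Theorem 1 then returns the limit of Dürre and Fried (2019) for the supremum and for the finite-dimensional distributions. In this special case our hypotheses are more restrictive than theirs, which allow strong mixing at a polynomial rate, jumps of $\Psi$, rougher kernels and very small bandwidths. The gain is the range of $(s,b_T)$, and its exponent is optimal.

**Theorem 2.** *Let $\gamma\in(1/2,1)$ and $p=s=\lfloor T^\gamma\rfloor$. Use the Bartlett kernel with $b_T=T$. There are independent and identically distributed observations satisfying Assumptions 1–3, and numbers $\lambda_T$, such that*
$$P(M_T^*\le\lambda_T)\to1\qquad\text{and}\qquad P(M_T\le\lambda_T)\to0.$$

## 3 Application

The law of $M_T^*$ depends only on $T,s,k$ and $b_T$, so its quantiles can be simulated and used as critical values. It remains to check Assumption 3.

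For $I\subset\{1,\dots,p\}$, $i\in I$ and $h\ge0$ put
$$|x|_I=\Big(\frac1{\#I}\sum_{l\in I}x_l^2\Big)^{1/2},\qquad\varrho(x)=\max(h,|x|_I),\qquad\psi(x)=\frac{x_i}{\varrho(x)}.\tag{3}$$
Up to constant factors, $I=\{i\}$ with $h>0$ gives the marginal Huber function. The full index set gives the multivariate Huber function for $h>0$ and the spatial sign for $h=0$. Products of two such functions give the corresponding covariance transformations. Write $\tilde X_t=\operatorname{diag}(\sigma)^{-1}(X_t-\mu)$.

**Proposition 1.** *Let $p\le T$ and $s\le T^{1/2-\epsilon}$. Let each component of $\Psi$ be a function (3) or a product of two. Assume, uniformly over these functions:*

- *$1/\varrho(\tilde X_0)$ and $\tilde X_0^{(l)}/\varrho(\tilde X_0)$, $l\in I$, are moderate;*
- *if $h>0$, then $P\big(\big||\tilde X_0|_I/h-1\big|\le r\big)\le Cr$ for all $r>0$.*

*If $\max_l(|\hat\mu_l-\mu_l|+|\hat\sigma_l-\sigma_l|)/\sigma_l=O_P(T^{-1/2+\delta})$ for every $\delta>0$, then Assumption 3 holds.*

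Under Assumption 1, median and MAD attain this rate if the standardized marginal densities are uniformly bounded, and uniformly positive near $0$ and $\pm1$. Indeed, Proposition 2a) below, applied to indicators on a fine grid, shows that all marginal empirical distribution functions are uniformly accurate to this order.

As an example, take $p$ independent copies of a Gaussian AR(1) series with nonnegative coefficient. Multiply the vector at each time by an independent factor $(\chi_\nu^2/\nu)^{-1/2}$. This gives multivariate $t_\nu$ observations for any $\nu>0$, and Assumption 1 follows from Pinsker's inequality. For the marginal Huber function, $U$ is a fixed positive multiple of the identity. Given the factor, the coordinates of $Y_t$ are independent, symmetric and bounded, so Hoeffding's inequality yields Assumption 2.

## 4 Summary

Robust cusum tests can be calibrated by Gaussian white noise almost up to dimension $\sqrt T$, whether or not the long run covariance matrix is estimated consistently. No larger power of $T$ works for all bandwidths, although one may work for particular bandwidths.

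Our results concern the null hypothesis only. Large bandwidths can reduce power, and we do not study this. Slowly mixing series, discontinuous transformations and smooth kernels with $sb_T\ge T$ are not covered.

## Appendix. Proofs

We first bound the derivatives of the statistic with respect to the data, in a way that tolerates an ill-conditioned $\hat U$. We then remove the estimated standardization and interpolate to white noise. Finally we show that the white noise statistic does not concentrate near the boundary $\lambda$.

Put $b=b_T$ and $n=T/s$. Under Assumption 4 we have $s\le n$ and $T\le n^2$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ the Frobenius norm, and $\|\cdot\|_+\ge\|\cdot\|$ the largest absolute row or column sum.

*Negligible* means $O(T^{-m})$ for every $m$. As in Knowles and Yin (2017), $\xi\prec\xi'$ means that $P(|\xi|>T^\delta\xi')$ is negligible for every $\delta>0$. All bounds are uniform in their indices, so polynomially many hold simultaneously. For variables with polynomially bounded moments, the deterministic bounds below carry over to $L^m$ norms.

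By Assumption 1 there is an integer $q=T^{o(1)}$ for which $\sum_{h\ge q}\beta_T(h)^{1/2}$ is negligible. Define the norm of a tensor as its supremum over tuples of unit vectors. The cumulant tensor of $Z_{t_1},\dots,Z_{t_m}$ has norm $\prec1$. Its norm is negligible if the ordered times contain a gap of length at least $q$. Indeed, by Davydov's covariance inequality all mixed moments factorize across the gap up to negligible errors, and cumulants vanish under exact factorization. With $\Gamma_h=\mathbb EZ_0Z_h^\top$ we obtain
$$\sum_{|h_2|,\dots,|h_m|\le T}\|\operatorname{cum}(Z_0,Z_{h_2},\dots,Z_{h_m})\|\prec1,\qquad\sum_h(1+\min(|h|,T))\|\Gamma_h\|\prec1.\tag{4}$$
Also $\sum_h\Gamma_h=I$. Let $\mathbf Z$ be the $T\times s$ matrix with rows $z_t^\top=Z_t^\top/\sqrt s$.

**Proposition 2.**

*a) For deterministic $f\in\mathbb R^T$, $|\mathbf Z^\top f|\prec|f|$.*

*b) Let $N$ be deterministic with $|N|_\infty\le C$ and $\|N\|_+\le C\ell$, where $\ell\ge1$. Then*
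$$\|\mathbb E\mathbf Z^\top N\mathbf Z\|\prec n,\qquad\|\mathbf Z^\top N\mathbf Z-\mathbb E\mathbf Z^\top N\mathbf Z\|\prec\sqrt{n\ell}+\ell.$$

*c) Split $\{1,\dots,T\}$ into intervals with lengths in $[\ell,2\ell]$, where $n\le\ell\le T$. Let $P$ be the orthogonal projection onto vectors constant on each interval. Then $\|P\mathbf Z\mathbf Z^\top P-P\|\prec\sqrt{n/\ell}$.*

*Parts a) and b) do not require $\sum_h\Gamma_h=I$.*

*Proof.* By (4) and $|f_{t_1}\cdots f_{t_m}|\le\sum_i|f_{t_i}|^m$, the $m$th cumulant of each coordinate of $\sum_tf_tZ_t$ is $\prec|f|^m$. This proves a).

The bound on the mean in b) follows from (4). In c), $\mathbb E\mathbf Z\mathbf Z^\top=\sum_hs^{-1}\operatorname{tr}(\Gamma_h)\mathcal S_h$, where $\mathcal S_h$ shifts by $h$. Since $\|P(\mathcal S_h-I)P\|\le C\min(1,|h|/\ell)$, we get $\|P\,\mathbb E(\mathbf Z\mathbf Z^\top)P-P\|\prec1/\ell$.

Let $\Xi$ be the centered matrix in b) or c), and put $N=\ell P$ in c). Up to the factor $s^{-2m}$ in b) and $(s\ell)^{-2m}$ in c), $\operatorname{tr}(\Xi\Xi^\top)^m$ is a sum of products of $4m$ variables $Z_t^{(i)}$, centered in pairs and arranged on a circle. Neighbours alternately share a coordinate (an *index edge*) or have their times linked by an entry of $N$ (a *time edge*).

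Expand the expectation into cumulants. Only partitions occur in which no block is a singleton or one of the centered pairs. Fix such a partition with $v\le2m$ blocks, and fix the lags within blocks. Regard the blocks as vertices. Let the index edges form $c_1$ connected components and the time edges $c_2$.

Fix the coordinates on the $2m-v+c_1$ index edges outside a spanning forest. Contracting the forest from its leaves bounds the remaining coordinate sum by the product of the cumulant norms. For the time sum, bound the entries of $N$ outside a spanning forest by $C$ and sum from the leaves. Each forest edge gives $C\ell$ and each root gives $T$. After summing over lags by (4), the partition contributes
$$\prec s^{2m-v+c_1}T^{c_2}\ell^{v-c_2}.$$

Each block links one index component to one time component. The resulting bipartite graph is connected and has $v$ edges, so $c_1+c_2\le v+1$.

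In b), centering forces every time component to contain at least two edges. Hence $c_2\le m$, and the normalized contribution is $\prec sn^{c_2}\ell^{2m-c_2}\le s(\sqrt{n\ell}+\ell)^{2m}$. In c) we likewise have $c_1\le m$, and the normalized contribution is
$$\prec s^{c_1-2m}(T/\ell)^{c_2}(s/\ell)^{2m-v}\le T(n/\ell)^m.$$
Markov's inequality with large $m$ completes the proof. ∎

The condition $s\le n$ entered only through the factor $(s/\ell)^{2m-v}$. For Gaussian white noise $v=2m$, so it is not needed there.

We now rescale the statistic. Let $M=I-\mathbf 1\mathbf 1^\top/T$ and $k_h=k(h/b)$, and put
$$\vartheta=n\min(1,n/b),\qquad K=\vartheta^{-1}M(k_{t-u})_{t,u\le T}M.$$
Let $\mathsf D$ and $\mathsf D^2$ be the first and second difference matrices. The absolute sums of $(k_h)$ and of its first and second differences are $O(b)$, $O(1)$ and $O(1/b)$. Since $k$ is Lipschitz, $\mathsf DM=\mathsf D$ and $\|M\|_+\le2$, we have
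$$\|K\|_+\le\frac{Cb}\vartheta,\quad|K|_\infty+\|\mathsf DK\|_+\le\frac C\vartheta,\quad|\mathsf DK|_\infty+\|\mathsf D^2K\|_++\|\mathsf DK\mathsf D^\top\|_+\le\frac C{b\vartheta}.\tag{5}$$
If $b\le n$, then $\vartheta=n$. If $b>n$, then $b\vartheta=n^2$ and we are in case a). In case a) $K$ is positive semidefinite, and in case b) $\|K\|\to0$. Thus $\|(I+K)^{-1}\|\le2$ for large $T$.

For $1\le j<T$ put
$$a_j=M\mathbf 1_{\{1,\dots,j\}},\qquad A_j^2=n+|(I+K)^{-1}a_j|^2,\qquad a=a_j/A_j,\qquad y=(I+K)^{-1}a.$$
Then $|y|\le1$, $|a|_\infty\le n^{-1/2}$ and $A_j^2\le n+4\min(j,T-j)$. We suppress $j$ when possible and define
$$G=(\mathbf Z^\top K\mathbf Z)^{-1},\qquad V=K\mathbf ZG,\qquad\Theta=K-K\mathbf ZG\mathbf Z^\top K,$$
$$w=G\mathbf Z^\top a,\qquad\rho=a-K\mathbf Zw,\qquad\Phi=a^\top\mathbf ZG\mathbf Z^\top a.$$
By affine invariance, the statistic computed from the $Y_t$ equals $A_j^2\Phi/\vartheta$ at $x=j/T$.

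**Proposition 3.** *Outside a negligible event, $G$ exists and is positive definite. Moreover*
$$\|G\|+\|V\|+\|\Theta\|+|w|+|\rho|\prec1.$$

*Proof.* Let $\delta>0$ be small and $T^\delta\le\ell\le nT^{-\delta}$. Suppose an even sequence satisfies $\tilde k_0=1$, $|\tilde k_h|\le C$, $\sum_h|\tilde k_h|\le C\ell$ and $|\tilde k_{h+1}-\tilde k_h|\le C/\ell$. The entries of $M(\tilde k_{t-u})M$ are $\tilde k_{t-u}+O(\ell/T)$. Hence (4) and Proposition 2b) give
$$\big\|n^{-1}\mathbf Z^\top M(\tilde k_{t-u})M\mathbf Z-I\big\|\prec\sqrt{\ell/n}+1/\ell.\tag{6}$$
In case b), take $\tilde k=k$ and $\ell=b$. In case a), take
$$\ell=\lfloor T^{-\delta}\min(b,n)\rfloor,\qquad\tilde k_h=\frac{2k_h-k_{h+\ell}-k_{h-\ell}}{2-2k_\ell}.$$
The denominator is at least $c\ell/b$, which gives the required properties. The Fourier series of the numerator is that of $(k_h)$, which is nonnegative, times $2-2\cos\ell\omega\le4$. Therefore (6) yields
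$$\mathbf Z^\top K\mathbf Z\ge c\frac{\ell n}{b\vartheta}I\ge cT^{-\delta}I.$$
In both cases $\|G\|\prec1$.

If $b\le n$, then $\|K\|\le C$, and Proposition 2b) with $N=nK^2$ gives $\|K\mathbf Z\|\prec1$. This bounds $V$ and $\Theta$.

Let $b>n$. We claim that, simultaneously for all $f\perp\mathbf 1$,
$$|f|\prec n|\mathsf Df|+|\mathbf Z^\top f|.\tag{7}$$
Put $\ell=\lceil nT^\delta\rceil$. If $\ell>T$, use $|f|\le T|\mathsf Df|$. Otherwise take $P$ from Proposition 2c), so that $|Pf|\le2|\mathbf Z^\top Pf|$ outside a negligible event. Summation within the intervals gives $f-Pf=Q\mathsf Df$ with $|Q|_\infty\le1$ and $\|Q\|_+\le2\ell$. Proposition 2b) with $N=QQ^\top/\ell$ gives $\|\mathbf Z^\top Q\|\prec\ell$. Hence $|f|\prec\ell|\mathsf Df|+|\mathbf Z^\top f|$. As $\delta$ is arbitrary, (7) follows.

For $f=Kx$, positivity of $K$ and (5) give $n^2|\mathsf Df|^2\le Cx^\top Kx$. We apply (7) twice.

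- For $x=\mathbf ZGv$ we have $f=Vv$, $x^\top Kx=v^\top Gv$ and $\mathbf Z^\top f=v$. Thus $\|V\|\prec1$.
- For $x=(I-\mathbf ZV^\top)v$ we have $f=\Theta v$, $x^\top Kx=v^\top f$ and $\mathbf Z^\top f=0$. Thus $\|\Theta\|\prec1$.

Finally, for any $b$, the identity $a=y+Ky$ gives $w=G\mathbf Z^\top y+V^\top y$ and $\rho=y-V\mathbf Z^\top y+\Theta y$. Now use Proposition 2a). ∎

Next we show that these quantities are spread out and vary slowly in time. Let $e_t$ be the unit vectors of $\mathbb R^T$ and $d_t=e_{t+1}-e_t$.

**Proposition 4.** *Let $\xi$ and $\xi'$ each have entries of the form $\varphi(X_t)-\mathbb E\varphi(X_t)$ with $\varphi(X_0)$ moderate. Then*
$$|\rho_t|+|V^\top e_t|+|\Theta e_t|\prec n^{-1/2},\qquad|\Theta_{tu}|\prec n^{-1},\tag{8}$$
$$|\mathsf D\rho|\prec n^{-1/2},\qquad|V^\top d_t|\prec n^{-1},\qquad|e_u^\top\Theta d_t|\prec n^{-1}(n^{-1/2}+b^{-1}),\tag{9}$$
$$|\rho^\top\xi|+|V^\top\xi|+|\Theta\xi|\prec\sqrt s,\qquad|\xi'^\top\Theta\xi|\prec s.\tag{10}$$

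*Proof.* For a decomposition $f=\bar f+\check f$, put $[f]=|\bar f|+|K\check f|+|\mathbf Z^\top K\check f|$. We have
$$V^\top\check f=G\mathbf Z^\top K\check f,\quad\Theta\check f=K\check f-V\mathbf Z^\top K\check f,\quad\rho^\top\check f=a^\top\check f-w^\top\mathbf Z^\top K\check f.$$
Proposition 3 therefore gives
$$|V^\top f|+|\Theta f|\prec[f],\qquad|\rho^\top f|\prec[f]+|a^\top\check f|,\qquad|f'^\top\Theta f-f'^\top K\check f|\prec[f'][f].\tag{11}$$

If $b\le n$, take $\bar f=0$. By (5) and Proposition 2a), $[e_t]\prec n^{-1/2}$ and $[d_t]\prec n^{-1}$. Also $|Ke_t|_\infty\le C/n$ and $|Kd_t|_\infty\le C/(nb)$. Proposition 2b) with $N=I$ gives $\|\mathbf Z\|\prec\sqrt n$, so
$$|\mathsf D\rho|\le|\mathsf Da|+\|\mathsf DK\|\,\|\mathbf Z\|\,|w|\prec n^{-1/2}.$$
This proves (8) and (9).

If $b>n$, choose an interval $J$ of length comparable to $n$ containing the support of $f$. Let $\bar f$ be the least squares affine fit to $f$ on $J$, extended by zero. Summing twice gives $\check f=(\mathsf D^2)^\top F$ with $F$ supported in $J$.

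For $f=e_t$ we have $|\bar f|_\infty\le C/n$ and $|F|_\infty\le Cn$. Since $\|\mathsf D^2K\|_+\le Cn^{-2}$,
$$[e_t]\prec n^{-1/2},\qquad|K\check e_t|_\infty\le C/n,\qquad|a^\top\check e_t|\le Cn^{-1/2}.$$
For $f=d_t$ we have $|\bar f|_\infty\le Cn^{-2}$ and $|F|_\infty\le C$. Hence
$$[d_t]\prec n^{-3/2},\qquad|K\check d_t|_\infty\le Cn^{-2},\qquad|a^\top\check d_t|\le n^{-1/2}1_{\{t=j\}}+Cn^{-3/2}.$$
Now (8) and (9) follow from (11), using $Tn^{-3}\le n^{-1}$ for $|\mathsf D\rho|^2$.

For (10) take $\bar\xi=P\xi$. Here $P=0$ if $b\le n$. Otherwise $P$ is the piecewise affine fit on a partition into intervals of length comparable to $n$. In both cases $P$ has rank at most $Cs$ and $|(I-P)a|\le C$. So Proposition 2a) gives $|\bar\xi|\prec\sqrt s$ and $|a^\top\check\xi|\prec1$.

By (5) and the above representation of $\check e_t$, the matrix $N=K(I-P)$ satisfies $|N|_\infty\le C/n$ and $\|N\|_+\le C$. The same holds for $N^\top N$. Apply Proposition 2b) to the series $(Z_t,\xi_t,\xi'_t)$ with $nN$ and $nN^\top N$. This gives $[\xi]\prec\sqrt s$ and $|\xi'^\top K\check\xi|\prec s$, and (11) completes the proof. ∎

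To perturb the data we use a block linearization, as in Knowles and Yin (2017). Put
$$R=\begin{pmatrix}-\Theta&V\\V^\top&G\end{pmatrix},\qquad\zeta=\begin{pmatrix}-\rho\\w\end{pmatrix}.$$
For a perturbation $H=BL$ of $\mathbf Z$, let
$$\mathcal B=\operatorname{diag}(B,I_s),\qquad R_B=\mathcal B^\top R\mathcal B,\qquad\zeta_B=\mathcal B^\top\zeta,\qquad\mathcal L=\begin{pmatrix}0&L\\L^\top&0\end{pmatrix}.$$
If $\|R_B\|\|L\|\le1/2$, then $G$ also exists at $\mathbf Z+H$. Marking values there by primes,
$$R_B'=(I+R_B\mathcal L)^{-1}R_B,\qquad\zeta_B'=\zeta_B-R_B'\mathcal L\zeta_B.\tag{12}$$
For invertible $K$ this is the resolvent identity, because then
$$R=\begin{pmatrix}-K^{-1}&\mathbf Z\\\mathbf Z^\top&0\end{pmatrix}^{-1},\qquad\zeta=R\begin{pmatrix}K^{-1}a\\0\end{pmatrix}.$$
It extends to our singular $K$ by continuity, together with $\det(I+R_B\mathcal L)=\det G\,\det((\mathbf Z+H)^\top K(\mathbf Z+H))$.

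Differentiation in directions $H_i=BL_i$ gives
$$\partial\Phi[H]=2\rho^\top Hw=-\zeta_B^\top\mathcal L\zeta_B,\qquad\partial^2\Phi[H_1,H_2]=2\zeta_B^\top\mathcal L_1R_B\mathcal L_2\zeta_B.\tag{13}$$
The third derivative is minus the sum of $\zeta_B^\top\mathcal L_1R_B\mathcal L_2R_B\mathcal L_3\zeta_B$ over the six orderings.

Fix any sequence of boundaries as in (2), and let $\lambda_j$ be the infimum of $\lambda$ on $[j/T,(j+1)/T)$. We omit indices with $\lambda_j=\infty$ and may assume that some index remains. Put
$$g_j(\mathbf Z)=\sqrt s\,(\Phi-\vartheta\lambda_j/A_j^2),\qquad\eta=T^{-\epsilon/10}.$$
Let $\hat g_j$ be the same quantity computed from the $Y_{t,T}$. The first event in (2) is $\{\max_j\hat g_j\le0\}$.

**Proposition 5.** *With probability tending to one, $\hat U$ is positive definite and $\max_j|\hat g_j-g_j|\le\eta$.*

*Proof.* Adding constants to the columns does not change the statistic. By Assumption 3 we may thus replace the estimated data matrix by $\mathbf Z+s^{-1/2}(H_1+H_2)U^{-1/2}$. Here $H_2$ has rows $E_t^\top$, and column $i$ of $H_1$ is $\sum_l\hat\theta_{il}\xi_{il}$, with $\xi_{il}$ the centered series $\varphi_{il}(X_t)$.

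Work on the event where $\sum_l|\hat\theta_{il}|\le T^{-1/2+\epsilon/2}$ for all $i$ and $\|H_2\|\le T^{-\epsilon/4}$. By (10),
$$|H_1^\top\rho|+\|H_1^\top V\|+\|\Theta H_1\|\prec sT^{-1/2+\epsilon/2}\le T^{-\epsilon/2},\qquad\|H_1^\top\Theta H_1\|\prec T^{-\epsilon}.$$
For $B=T^{\epsilon/4}(H_1+H_2)$, this and Proposition 3 give $\|R_B\|+|\zeta_B|\prec1$. Apply (12) and (13) with $L=\tau T^{-\epsilon/4}s^{-1/2}U^{-1/2}$, $0\le\tau\le1$. Along this path $G$ exists, so it stays positive definite, and $\sqrt s\,|d\Phi/d\tau|\prec T^{-\epsilon/4}$. ∎

We compare with white noise through the smooth maximum and interpolation used by Chernozhukov et al. (2013). Blocks are left out as in Zhang and Cheng (2018). Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$\bar g_\kappa=\kappa^{-1}\log\sum_je^{\kappa g_j},\qquad\pi_j=e^{\kappa(g_j-\bar g_\kappa)},\qquad\chi_0=\chi(\operatorname{tr}G^2-T),$$
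with $\chi_0=0$ where $G$ does not exist. For $\kappa=\eta^{-1}\log T$ put $\mathcal F_\pm=\chi_0\,\chi(\bar g_\kappa/\eta\pm2)$. These functions are smooth, and their derivatives are polynomially bounded in $T$ and $\|\mathbf Z\|$. Let $\mathbf Z^*$ be the matrix built from independent $N(0,I_s)$ vectors.

**Proposition 6.** *For either sign,*
$$|\mathbb E\mathcal F_\pm(\mathbf Z)-\mathbb E\mathcal F_\pm(\mathbf Z^*)|\prec\eta^{-3}\big(s/\sqrt T+\sqrt s/b\big).$$

*Proof.* Take $\mathbf Z^*$ independent of $\mathbf Z$ and interpolate by $\mathbf Z\cos\phi+\mathbf Z^*\sin\phi$, $0\le\phi\le\pi/2$. The interpolated series satisfies the same mixing and moment conditions and has long run covariance $I$. So Proposition 3, (8) and (9) hold for it uniformly in $\phi$. For the rest of this proof $\mathbf Z$ denotes the interpolated matrix, $z_t$ its rows, and $\dot z_t$ their derivatives in $\phi$. We must bound
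$$\sum_t\mathbb E\,\partial\mathcal F(\mathbf Z)[e_t\dot z_t^\top].$$

Fix $t$. Let $I_i=\{u:|u-t|\le iq\}\cap\{1,\dots,T\}$, and let $\mathbf Z^{(i)}$ be $\mathbf Z$ with the rows in $I_i$ set to zero. By absolute regularity, the data in an interval and the data at distance more than $q$ from it are independent up to a negligible total variation error. Put
$$r_{tj}=T^{-1/2}+\max_{u\in I_3}|\rho_u|.$$
Both $r_{tj}$ and $\pi_j$ are evaluated at $\mathbf Z$. We have $r_{tj}\prec n^{-1/2}$ and $\sum_tr_{tj}^2\prec1$.

*Derivative bounds.* Let $B$ have columns $\sqrt n\,e_u$, $u\in I_3$. By (8), $\|R_B\|+|\zeta_B|\prec1$. Shrinking rows in $I_3$ corresponds to $\|L\|\prec n^{-1/2}$. By (12), it preserves these bounds and changes $w$ by $\prec n^{-1/2}\le s^{-1/2}$.

Let $z$ be one of $z_u,\dot z_u$ with $u\in I_2$, or a row from an independent copy of the process. Then $|z|\prec1$. Near independence and Assumption 2 give $|z^\top w(\mathbf Z^{(3)})|\prec s^{-1/2}$. Consequently $|z^\top w|\prec s^{-1/2}$ at all points of the segments joining $\mathbf Z$, $\mathbf Z^{(1)}$ and $\mathbf Z^{(2)}$.

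For a direction $e_uz^\top$ with $u\in I_2$, it follows that $|\mathcal L\zeta_B|\prec r_{tj}$ at $\mathbf Z$. By (12), $\zeta_B$ changes by $\prec r_{tj}$ along the segments. Hence $|\mathcal L\zeta_B|+|\rho_u|\prec r_{tj}$ on them as well. For such directions and points, (13) gives
$$|\partial g_j|\prec r_{tj},\qquad|\partial^2g_j|\prec\sqrt s\,r_{tj}^2,\qquad|\partial^3g_j|\prec\sqrt{s/n}\,r_{tj}^2.$$
Outside a negligible event, $\chi_0=1$ near the segments. The weights $\pi_j$ change there by bounded factors, since $\kappa n^{-1/2}$ is polynomially small.

For $m\le3$, the partial derivatives of order $m$ of $\chi(\bar g_\kappa/\eta\pm2)$ with respect to the $g_j$ are bounded by $C\kappa^m$ times a probability distribution on $m$-tuples whose marginals all equal $\pi$. The chain rule therefore gives
$$|\partial^2\mathcal F|\prec\eta^{-2}\sqrt s/n,\qquad|\partial^3\mathcal F|\prec\eta^{-3}\sqrt{s/n}\sum_j\pi_jr_{tj}^2.\tag{14}$$
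The weights do not depend on $t$. So the third derivative bounds sum over $t$ to $\prec\eta^{-3}s/\sqrt T$.

*Expansion.* Up to third derivatives covered by (14),
$$\partial\mathcal F(\mathbf Z)[e_t\dot z_t^\top]=\partial\mathcal F(\mathbf Z^{(1)})[e_t\dot z_t^\top]+\sum_{u\in I_1}\partial^2\mathcal F(\mathbf Z^{(2)})[e_t\dot z_t^\top,e_uz_u^\top].$$
The first term has negligible mean. In the mean of the second, we may replace $(\dot z_t,z_u)$ by an independent copy $(\dot z_t',z_u')$. We then replace $\mathbf Z^{(2)}$ by $\mathbf Z$, at the cost of another third derivative.

The $2q$ values of $t$ nearest the ends contribute $\prec\eta^{-2}\sqrt s/n$ by (14). For every other $t$,
$$\sum_{u\in I_1}\mathbb E\dot z_t'z_u'^\top=s^{-1}\sin\phi\cos\phi\Big(I-\sum_{|h|\le q}\Gamma_h\Big)$$
is negligible. We may therefore replace $e_u$ by $e_u-e_t$, which is a signed sum of at most $q$ vectors $d_v$ with $|v-t|\le q$.

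Let $H_1=e_t\dot z_t'^\top$ and $H_2=d_vz_u'^\top$. Then $|\partial g_j[H_2]|\prec|d_v^\top\rho|$. Writing out the four blocks in (13) and using (8) and (9),
$$\begin{aligned}|\partial^2\Phi[H_1,H_2]|&\prec|\rho_t||d_v^\top\rho|+\frac{|\rho_t||V^\top d_v|+|d_v^\top\rho||V^\top e_t|}{\sqrt s}+\frac{|e_t^\top\Theta d_v|}s\\&\prec r_{tj}|d_v^\top\rho|+(n^{-1/2}+b^{-1})r_{tj}^2.\end{aligned}$$
Hence
$$|\partial^2\mathcal F(\mathbf Z)[H_1,H_2]|\prec\eta^{-2}\sqrt s\sum_j\pi_j\big\{(n^{-1/2}+b^{-1})r_{tj}^2+n^{1/2}(d_v^\top\rho)^2\big\},$$
where $\rho$ belongs to the index $j$. Since $|\mathsf D\rho|^2\prec1/n$, the sum over $t,u,v$ is $\prec\eta^{-2}\sqrt s(n^{-1/2}+b^{-1})$. Take expectations and integrate over $\phi$. ∎

The next result plays the role of the inequality of Nazarov (2003) for our nonlinear functions $g_j$.

**Proposition 7.** *We have $P(|\max_jg_j(\mathbf Z^*)|\le3\eta)\to0$. Also $P(M_T^*\le T^{-\delta}n/\vartheta)\to0$ for every $\delta>0$.*

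*Proof.* Here $\mathbf Z=\mathbf Z^*$. Gradient, divergence and Laplacian refer to the standard Gaussian matrix $\mathbf N=\sqrt s\,\mathbf Z$. Meyer's inequality (Nualart, 2006, Proposition 1.5.4) states that for a smooth vector field $\mathcal V$,
$$\|\langle\mathbf N,\mathcal V\rangle-\operatorname{div}\mathcal V\|_{L^m}\le C_m\big\||\mathcal V|+\|\nabla\mathcal V\|_{HS}\big\|_{L^m},\qquad1<m<\infty,$$
where $C_m$ does not depend on the dimension.

We apply it to $\nabla g_j=2\rho w^\top$ and to $V/\sqrt s$, each multiplied by $\chi_0$. Proposition 3 and (8) give $\|R\|_{HS}\prec\sqrt s$. By (12), the derivatives of the two fields have Frobenius norms at most $Cs^{-1/2}|\zeta|^2\|R\|_{HS}$ and $Cs^{-1}\|R\|_{HS}^2$. So the right side is $\prec1$ in both cases. Furthermore
$$\langle\mathbf N,\nabla g_j\rangle=0,\qquad\Delta g_j=2s^{-1/2}\big(|\rho|^2\operatorname{tr}G-|w|^2\operatorname{tr}\Theta-2\rho^\top Vw\big),$$
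$$\langle\mathbf N,V/\sqrt s\rangle=s,\qquad\operatorname{div}(V/\sqrt s)=s^{-1}\big(\operatorname{tr}G\operatorname{tr}\Theta-\|V\|_{HS}^2\big).$$
It follows that
$$|\Delta g_j|\prec1,\qquad\big||\rho|^2\operatorname{tr}G-|w|^2\operatorname{tr}\Theta\big|\prec\sqrt s,\qquad|\operatorname{tr}G\operatorname{tr}\Theta-s^2|\prec s.\tag{15}$$

Choose a smooth nondecreasing $\Lambda:\mathbb R\to[0,1]$ with bounded derivative and $\Lambda'\ge c/\eta$ on $[-3\eta,3\eta]$. For every $\kappa$, the field $\chi_0\Lambda(\bar g_\kappa)\nabla\bar g_\kappa$ is orthogonal to $\mathbf N$, so its divergence has mean zero. Since $\Delta\bar g_\kappa\ge\sum_j\pi_j\Delta g_j$,
$$\mathbb E\,\chi_0\Lambda'(\bar g_\kappa)|\nabla\bar g_\kappa|^2\le\mathbb E\,\chi_0\max_j|\Delta g_j|+\mathbb E|\nabla\chi_0|\max_j|\nabla g_j|\prec1.$$
Let $\kappa\to\infty$. Almost everywhere, all maximizing $g_j$ have the same gradient. With $\rho,w$ taken at a maximizing index, Fatou's lemma gives
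$$\mathbb E\big[\chi_0\,1_{\{|\max_jg_j|\le3\eta\}}\,|\rho|^2|w|^2\big]\prec\eta.\tag{16}$$

It remains to bound $|\rho||w|$ from below. The following statements hold outside negligible events. Fix a small $\delta>0$ and put $\ell=\lfloor nT^{-\delta}\rfloor$. Since $\vartheta\lambda_j\ge\omega_Tn$, the inequality $|g_j|\le3\eta$ implies
$$\Phi\ge\omega_Tn/A_j^2-3\eta.$$
If $\min(j,T-j)<\ell$, the right side is at least $c\omega_T-3\eta$, whereas $\Phi\le\|G\||\mathbf Z^\top a|^2\prec T^{-\delta}$. So only indices $\ell\le j\le T-\ell$ matter.

For such $j$, let $f$ be the residual of the affine fit to $a$ on $(j-\ell,j+\ell]$, extended by zero and scaled to unit length. Then
$$f^\top a\ge c\sqrt\ell/A_j,\qquad|Kf|\le C\ell/n.$$
The second bound follows from (5) by summing $f$ once if $b\le n$ and twice if $b>n$. Passing to subsequences, we distinguish two cases.

*Case $s=T^{o(1)}$.* Then $A_j^2\prec n$, and
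$$|\rho|\ge f^\top a-|\mathbf Z^\top Kf||w|\ge T^{-\delta}.$$
The lower bound on $\Phi=w^\top\mathbf Z^\top a$ and $|\mathbf Z^\top a|\prec1$ give $|w|\ge T^{-\delta}$.

*Case $s\ge T^{c_0}$ with $c_0>0$.* From $f^\top a=((I+K)f)^\top y\le C|y|$ and the definition of $A_j$, we get $|y|^2\ge cT^{-\delta}$. Now
$$y=(I+K)^{-1}\rho+\Pi\mathbf Zw,\qquad\Pi=K(I+K)^{-1}.$$
We have $\|\Pi\|\le1$, and the decomposition in Proposition 4 gives $|\Pi e_t|\le|\bar e_t|+2|K\check e_t|\le Cn^{-1/2}$. The Gaussian bound $\mathbb E\|\Pi\mathbf N\|\le\|\Pi\|_{HS}+\sqrt s\|\Pi\|$ and Gaussian concentration yield $\|\Pi\mathbf Z\|\prec1$. Hence $|\rho|^2+|w|^2\ge T^{-2\delta}$.

Both $\operatorname{tr}G>0$ and $|\operatorname{tr}\Theta|$ are $\prec s$. By the last bound in (15), both traces are then positive with $s\prec\operatorname{tr}G$ and $s\prec\operatorname{tr}\Theta$. The middle bound in (15) now gives $\min(|\rho|^2,|w|^2)\ge T^{-3\delta}$ for small $\delta$.

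In both cases (16) bounds the probability in the first assertion by $T^{7\delta}\eta+o(1)$. This tends to zero for small $\delta$.

For the second assertion take $j=\lfloor T/2\rfloor$ and use $M_T^*\ge n\Phi/\vartheta$. In the second case the lower bound on $|w|$ needed only $\ell\le j\le T-\ell$, and $\Phi\ge|w|^2/\|G\|$. In the first case Proposition 2b) gives $\|G^{-1}\|\prec(n+b)/\vartheta\prec1$. Moreover $\Phi\ge|\mathbf Z^\top a|^2/\|G^{-1}\|$, and the numerator is distributed as $|a|^2\chi_s^2/s$ with $|a|\ge c$. ∎

*Proof of Theorem 1.* For $\kappa=\eta^{-1}\log T$ we have $\max_jg_j\le\bar g_\kappa\le\max_jg_j+\eta$. The bound in Proposition 6 is at most $2T^{-7\epsilon/10}$. Propositions 5 and 6 therefore give
$$P\big(\max_jg_j(\mathbf Z^*)\le-3\eta\big)-o(1)\le P\big(\max_j\hat g_j\le0\big)\le P\big(\max_jg_j(\mathbf Z^*)\le3\eta\big)+o(1).$$
Since the sequence of boundaries was arbitrary, Proposition 7 proves (2).

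Note that $n/\vartheta=\max(1,sb/T)$. By Proposition 7 we can choose an admissible $\omega_T$ with $P(M_T^*\le\omega_Tn/\vartheta)\to0$. By (2) the same holds for $M_T$. Above this threshold (1) follows from (2), and below it both probabilities tend to zero. ∎

*Proof of Theorem 2.* For the Bartlett kernel with $b=T$, summation by parts gives $\hat U=2T^{-2}\sum_jS_jS_j^\top$ (Kiefer and Vogelsang, 2002). Let $P$ project onto the column space of the matrix with rows $S_1^\top,\dots,S_T^\top$. Since $\operatorname{tr}P=s$,
$$W_T^2(j/T)=\frac T2P_{jj},\qquad M_T-\frac s2\ge\frac14\sum_{j=1}^T|P_{jj}-1/n|.\tag{17}$$

*White noise.* Proposition 3 remains valid by the remark after Proposition 2. On $\mathbf 1^\perp$ we have $K^{-1}=\frac12n^2\mathsf D^\top\mathsf D$. Hence
$$|(I+K)^{-1}a_j|^2\le a_j^\top(I+K)^{-1}a_j=\min_{f\perp\mathbf 1}\big\{|a_j-f|^2+\tfrac12n^2|\mathsf Df|^2\big\}\le Cn,$$
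by spreading the jump of $a_j$ over about $n$ points. The gradient of $W_T^{*2}(j/T)$ thus has norm $2A_j^2|\rho||w|/(\vartheta\sqrt s)\prec\sqrt s$. The Gaussian Poincaré inequality in $L^m$, applied after multiplication by $\chi_0$, shows that $W_T^{*2}(j/T)$ differs from its mean by $\prec\sqrt s$.

Adjoin $\mathbf 1$ to the column space. The law of the enlarged space is invariant under cyclic shifts, so $\mathbb EP_{jj}\le(s+1)/T$. Therefore
$$|M_T^*-s/2|\prec\sqrt s.\tag{18}$$
Also $\sum_jS_jS_j^\top=\frac12sn^2G^{-1}$, which together with Proposition 2a) gives
$$|P(e_i-e_j)|^2\prec|i-j|/n^2.\tag{19}$$

*The counterexample.* Let $X_t=\iota_tN_t$ with independent $\iota_t\sim\mathrm{Bernoulli}(1/2)$ and $N_t\sim N(0,I_s)$. Take $\hat\mu=\mu=0$, unit scales, and the marginal Huber function with cut-off $\log T$. Assumptions 1–3 hold. With probability tending to one no observation is truncated, so we work with the $X_t$.

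Condition on $m=\sum_t\iota_t\in[T/3,2T/3]$. Let $B_1,\dots,B_{m-1}$ be the cusums of the $m$ nonzero observations, and let $Q$ be the associated projection. Up to a matrix of rank one, the matrix of the $S_j$ consists of zero rows and of $\nu_i$ copies of each $B_i^\top$. Here the $\nu_i\ge1$ are the gaps between successive nonzero observations. A rank one change alters the projection by at most $2$ in trace norm. By (17),
$$M_T-\frac s2\ge\frac14\sum_{j<m}|h_j-1/n|-\frac12,\qquad h_j=B_j^\top\Big(\sum_i\nu_iB_iB_i^\top\Big)^{-1}B_j.\tag{20}$$

The $\nu_i$ are independent of $Q$ and exchangeable. They have mean $\bar\nu=(T+1)/(m+1)$ and a covariance matrix of bounded norm. Together with the two end gaps, they are distributed as independent geometric variables of mean $\bar\nu$ conditioned to sum to $T+1$. This event has probability at least $cT^{-1/2}$.

Apply (18) and (19) to the Gaussian sample of size $m$. Outside a negligible event, $\max_iQ_{ii}\le(1+o(1))s/m$. Since $\operatorname{tr}Q=s$, all but $o(m)$ indices $j$ satisfy $Q_{jj}\ge1/n$. Condition on such a $Q$ and fix such a $j$. With $\mathcal D=Q\operatorname{diag}(\nu_i/\bar\nu-1)Q$,
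$$\bar\nu h_j=Q_{jj}-\sum_iQ_{ij}^2(\nu_i/\bar\nu-1)+e_j^\top\mathcal D(I+\mathcal D)^{-1}\mathcal De_j.\tag{21}$$
Since $I+\mathcal D\ge I/\bar\nu$, the last term is nonnegative, with mean at most $C\sum_iQ_{ii}Q_{ij}^2\le Cn^{-2}$.

Let $\delta>0$ be small and $\ell=\lfloor nT^{-\delta}\rfloor$. By (19), $Q_{ij}\ge1/(2n)$ for $|i-j|\le\ell$. On the other hand $\sum_iQ_{ij}^2\le C/n$, so at most $Cn=o(m)$ indices have $|Q_{ij}|>1/(4n)$. We can therefore choose $\ell$ disjoint pairs $(i,i')$ with $Q_{ij}^2-Q_{i'j}^2\ge1/(8n^2)$. By Hoeffding's inequality for the unconditioned geometric variables, at least $c\ell$ pairs have $\nu_i\ne\nu_{i'}$ with probability tending to one.

Condition on everything except the order within these pairs. The sum in (21) is then a constant plus at least $c\ell$ independent random signs, with coefficients of size at least $cn^{-2}$. By Erdős (1945), it falls into any given interval of length $rn^{-2}$, $r\ge1$, with probability at most $Cr/\sqrt\ell$. Take $r=\sqrt n\,T^{-\delta}\to\infty$. Then
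$$|h_j-1/n|\ge cT^{-\delta}n^{-3/2}$$
with probability tending to one, uniformly over the indices considered. By Markov's inequality it holds for at least half of them with probability tending to one. Now (20) gives
$$M_T-s/2\ge c\sqrt s\,T^{\gamma-1/2-\delta}$$
with probability tending to one. Together with (18), this proves the theorem for $\lambda_T=s/2+\sqrt s\,T^{(\gamma-1/2)/2}$. ∎

*Proof of Proposition 1.* Estimation moves coordinate $l$ of $x=\tilde X_t$ by $\theta_lx_l+\theta_l'$, where $\theta_l=\sigma_l/\hat\sigma_l-1$ and $\theta_l'=(\mu_l-\hat\mu_l)/\hat\sigma_l$. The first order change of (3) is
$$\frac{\theta_ix_i+\theta_i'}{\varrho(x)}-1_{\{|x|_I>h\}}\frac1{\#I}\sum_{l\in I}\frac{x_i(\theta_lx_l^2+\theta_l'x_l)}{\varrho(x)^3}.$$
This has the form required in Assumption 3.

Fix a small $\delta>0$. With probability tending to one, all the moderate variables involved are at most $T^\delta$, and all $|\theta_l|,|\theta_l'|$ are at most $T^{-1/2+\delta}$. Each coordinate in $I$ then moves by at most $2T^{-1/2+2\delta}\varrho(x)$. Parametrize the move by $[0,1]$. Along it, $\psi$ has Lipschitz constant at most $T^{-1/2+C\delta}$. Its second derivative is at most $T^{-1+C\delta}$ away from the set $\{|\cdot|_I=h\}$.

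The remainder is therefore at most $T^{-1+C\delta}$ unless this set is met, and at most $T^{-1/2+C\delta}$ in any case. Meeting it requires $h>0$ and $\big||x|_I/h-1\big|\le T^{-1/2+C\delta}$. The expected number of such $t$ is at most $T^{1/2+C\delta}$.

Multiplying two expansions preserves these bounds, since products of moderate variables are moderate. Hence $\sum_t|E_t|^2=O_P(sT^{-1/2+C\delta})$, which is $o_P(T^{-\epsilon/2})$ for small $\delta$. ∎
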